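# A square-root law for correlation-robust shrinkage: Oracle inequality, and its optimality in polynomial time if noisy parities are hard

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C52, C55, C63

**Keywords:** Ordered-weighted LASSO, Oracle inequality, Correlated predictors, Computational lower bound

**Abstract.** The Ordered-Weighted LASSO (OWL) is recommended for highly correlated predictors, but its usual oracle inequalities deteriorate as correlation grows. We compare it, on arbitrary designs, with all convex penalties that are invariant under permutations and sign changes. Take $N$ observations, Gaussian errors of known variance, a bounded signal-to-noise ratio and polynomially many predictors. If one such penalty has prediction risk $N^{-\rho}$, with $0<\rho<1$, then a single OWL fit has risk $O(N^{-\rho/2}\log N)$. Its weights depend only on the design, the variance and $\rho$, and no compatibility or sparsity condition is needed. If learning parity with noise is hard, no polynomial-time estimator of any kind has a better worst-case exponent. Under a near-exponential hardness assumption for sparse parities, the best exponent in time $\exp(N^a)$ is $\rho/2+2a$, for $0<a<\min\{\rho/4,1-\rho\}$.

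## 1. Introduction

Large sets of economic predictors often contain near-duplicates, and the choice of shrinkage method then matters. Sun (2025) selects asset pricing factors with the OWL estimator (Figueiredo and Nowak, 2016), also known as SLOPE (Bogdan et al., 2015). He reports better out-of-sample results than for the LASSO (Tibshirani, 1996), Ridge and the Elastic Net (Zou and Hastie, 2005). His oracle inequality, like the sharper ones of Bellec et al. (2018), divides by a compatibility-type constant that vanishes as predictors become collinear. It also makes no comparison between penalties. This leaves open how close a computable estimator can come to the best shrinkage method when correlations are unrestricted.

Comparisons over all penalties are available for special designs. For i.i.d. Gaussian predictors, Hu and Lu (2022) derive asymptotically optimal OWL weights from the distribution of the true coefficients, and Celentano (2021) analyzes general symmetric penalties. For other designs, Zhang and Bu (2021) search over the weights numerically, without a risk guarantee.

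This paper answers the question for convex penalties that are invariant under permutations and sign changes. With Gaussian errors and a bounded signal-to-noise ratio, suitably weighted OWL attains the square root of the best rate in this class, up to a logarithm, on every design. The LASSO, Ridge, the Elastic Net and OWL with linear weights lack this property, and can all be inconsistent when the best rate is $1/N$. If learning parity with noise (LPN) is hard, the square root cannot be improved in polynomial time. In particular, there are then problems on which some OWL weights give nearly the rate $1/N$, while every efficient estimator is held to nearly $1/\sqrt N$ in the worst case.

The upper bound is closest to Dalalyan et al. (2017), who lower the LASSO penalty when the predictors lie near a small subspace. It is also related to Fan et al. (2020) and Kelner et al. (2024), who assume latent factors. We deduce such a structure from the mere existence of a good penalty. Earlier lower bounds concern sparse signals. They cover estimators with sparse output (Zhang et al., 2014), separable penalties (Zhang et al., 2017), or a quadratic gap in the sparsity for general estimators (Buhai et al., 2024). Sharma (2026) studies the hardness of minimizing a validation loss. Our lower bound concerns a different class of signals, allows arbitrary output, and matches the upper bound in its exponent.

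Section 2 states the results, Section 3 applies one of them to factor selection, and Section 4 concludes. Assumptions and proofs are in the appendices.

## 2. Method

### 2.1. Baseline model

We observe $y=\mu+\epsilon\in\mathbb R^N$, with $N\ge2$, and an $N\times K$ matrix $X$ with columns $x_j$. The linear model is the case $\mu=Xb^0$. Write

$$R(\hat b)=\frac1N\mathrm E\|X\hat b-\mu\|^2,\qquad B^2=\frac1N\mathrm E\|y\|^2 .$$

A *symmetric penalty* is a proper convex function $h:\mathbb R^K\to(-\infty,\infty]$ that is unchanged by permuting coordinates or changing their signs. A *symmetric shrinkage estimator* is a measurable solution

$$\tilde b\in\arg\min_b\ \tfrac12\|y-Xb\|^2+h(b).\tag{1}$$

We call $h$ *fixed* if it is non-random. It may still depend on the design and on the unknown $\mu$. The LASSO, Ridge, the Elastic Net and their constrained forms are examples. OWL uses

$$\Omega_\omega(b)=\omega'|b|_\downarrow,\qquad \omega_1\ge\dots\ge\omega_K\ge0,$$

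where $|b|_\downarrow$ lists the $|b_j|$ in decreasing order. Sun (2025) takes the linear weights $\omega_j=\lambda_1+\lambda_2(K-j)$ of Bondell and Reich (2008).

### 2.2. Statistical properties

Let $T_k(g)$ be the sum of the $k$ largest absolute entries of a vector $g$, with $T_0=0$. For $\theta\ge0$, define

$$W_k(\theta)=\min_{\|I-A\|_F^2\le\theta}T_k\big(\|Ax_1\|,\dots,\|Ax_K\|\big),\qquad \omega_k(\theta)=W_k(\theta)-W_{k-1}(\theta),\tag{2}$$

where $A$ ranges over $N\times N$ matrices. Thus $W_k(\theta)$ measures the $k$ largest predictors after about $\theta$ common directions have been filtered out. Each minimization is convex. A minimum of concave nondecreasing sequences is concave and nondecreasing, so $\omega(\theta)$ is a valid weight vector. Put $s=\sqrt{2\log(N^2K)}$ and

$$\hat b^{\theta}\in\arg\min_b\ \tfrac12\|y-Xb\|^2+4s\sigma\,\Omega_{\omega(\theta)}(b),\tag{3}$$

where $\sigma^2$ is the error variance. The filter enters only through the weights, so the coefficients belong to the original predictors. Throughout, $C$ denotes absolute constants.

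**Theorem 2.1** (*Oracle inequality*). *Let Assumption 1 (fixed design, Gaussian errors) hold. Let $\tilde b$ solve (1) for any fixed symmetric penalty. If $\theta\ge2+NR(\tilde b)/\sigma^2$, then*

$$R(\hat b^\theta)\le R(\tilde b)+C\log(NK)\Big\{B\sqrt{R(\tilde b)}+\frac{B^2\theta}{N}\Big\}.\tag{4}$$

**Proof.** See Appendix C.

Suppose that $\sigma=1$, $B$ is bounded and $R(\tilde b)\le N^{-\rho}$ with $0<\rho<1$. Every $\theta$ between $N^{1-\rho}+2$ and $N^{1-\rho/2}$ then gives risk $O(N^{-\rho/2}\log(NK))$. The single choice $\theta=\sqrt N$ serves all $\rho\in(1/2,1)$ for large $N$. Appendix A shows that the standard penalties satisfy no such inequality.

A second estimator needs neither Gaussian errors nor a choice of $\theta$, and it improves with computing time. For an integer $m\ge1$, Lemma C.3 gives an explicit menu $\mathcal U_m$ of weight vectors with

$$\log|\mathcal U_m|\le Cm\log(em)\log(eK).$$

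For each $u\in\mathcal U_m$ and each feasible $l\in\{0,\dots,N\}$, solve the constrained OWL problem

$$\min_b\ \Omega_u(b)\quad\text{subject to}\quad\|y-Xb\|^2\le l\|y\|^2/N.\tag{5}$$

Let $\hat b_m$ be the solution whose fit is closest to a validation response $y^v$.

**Theorem 2.2** (*Validated weights*). *Let Assumption 2 (sub-Gaussian validation errors) hold. For every symmetric shrinkage estimator $\tilde b$, even one whose penalty depends on the data and on $\mu$,*

$$\sqrt{R(\hat b_m)}\le\sqrt{R(\tilde b)}+\frac5m\big(B^2R(\tilde b)\big)^{1/4}+\frac{B}{\sqrt N}+C\sigma\sqrt{\frac{m\log(em)\log(eK)+\log N}{N}}.\tag{6}$$

**Proof.** See Appendix C.

For fixed $m$ the menu has polynomial size, and the square root appears again.

### 2.3. Computational properties

Let $\epsilon\sim\mathcal N(0,I)$. Let $\mathcal P_N(\rho)$ be the set of linear models $(X,b^0)$ such that:

- $K\le N$, and the entries of $X$ are rationals of at most $N$ bits;
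- $\|Xb^0\|^2\le N$;
- some fixed symmetric penalty has risk at most $N^{-\rho}$.

An estimator may now be any randomized algorithm that returns a vector $\hat\mu$. Its risk is $\mathrm E\|\hat\mu-\mu\|^2/N$.

**Theorem 2.3** (*Square-root law*). *Let $0<\rho<1$.*

*(i) A polynomial-time estimator has risk $O(N^{-\rho/2})$ uniformly over $\mathcal P_N(\rho)$.*

*(ii) Let Assumption 3 (LPN) hold and let $\eta>0$. Every polynomial-time estimator has worst-case risk at least $N^{-\rho/2-\eta}$ over $\mathcal P_N(\rho)$, for all large $N$.*

**Theorem 2.4** (*Time and accuracy*). *Let $0<\rho<1$ and $0<a<\min\{\rho/4,1-\rho\}$.*

*(i) An estimator running in time $\exp(N^a)$ has risk $O(N^{-\rho/2-2a}\log^4N)$ uniformly over $\mathcal P_N(\rho)$.*

*(ii) Let Assumption 4 (sparse LPN) hold and let $\eta>0$. Every estimator running in that time has worst-case risk at least $N^{-\rho/2-2a-\eta}$ over $\mathcal P_N(\rho)$, for all large $N$.*

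**Proof of both theorems.** See Appendix D.

Both lower bounds use only models in which the good penalty is itself an OWL penalty. The obstacle is computational: for $\rho<4/5$, the choice $m=\lceil N^{\rho/4}\rceil$ attains risk $O(N^{-\rho})$ in time $\exp(N^{\rho/4+o(1)})$. Under Assumption 4, the exponent $\rho/4$ in this running time cannot be lowered.

## 3. Application to factor selection

In Sun (2025), $y$ holds the average excess returns of $N$ test assets, and $X=\hat C$ holds their sample covariances with $K$ factors. The design is estimated from the same returns as the response. Theorem 2.2 allows this dependence.

Let the factors and the returns $r_t$ be adapted to a filtration $(\mathcal F_t)$, and suppose that

$$\mathrm E\big[\exp\{v'(r_t-\mu)\}\mid\mathcal F_{t-1}\big]\le\exp(\tau^2\|v\|^2/2)\quad\text{for all }v.$$

Compute $y$ and $\hat C$ from periods $1,\dots,T$, and let $y^v$ be the average return over the next $T$ periods. Iterated conditioning gives Assumption 2 with $\sigma^2=\tau^2/T$. Lemma C.1 implies $R(\tilde b)\le4B^2$, so (6) with $m=1$ yields

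$$R(\hat b_1)\le C\Big\{B\sqrt{R(\tilde b)}+\frac{B^2}{N}+\frac{\tau^2\log(NK)}{NT}\Big\}.$$

Here $R(\hat b_1)$ is the excess mean squared error of $\hat C\hat b_1$ as a forecast of any later return. The benchmark $\tilde b$ may be the best symmetric shrinkage estimator in hindsight, and the factors may be weak, redundant or arbitrarily correlated. The bound is informative when $\tau^2$ is small relative to the total variance of the cross-section, as may hold after common risks are hedged.

## 4. Conclusion

With Gaussian errors and a bounded signal-to-noise ratio, OWL with the weights (2) attains the square root of the best symmetric shrinkage rate on every design, up to a logarithm. If LPN is hard, no efficient estimator can guarantee a better exponent.

The lower bounds are conditional and use constructed designs. Faster rates are available under sparsity and compatibility, and fits that exploit those conditions can be added to the validation menu. We have not tested the weights on data. Which correlation structures allow the best penalty to be matched efficiently remains open.

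## Appendix A. Comparison with the LASSO, Ridge, the Elastic Net and linear weights

**Proposition A.1.** *Let $\epsilon\sim\mathcal N(0,I)$. For large $N$ there is a linear model with $K\le3N^6$ and $\|x_j\|^2=\|\mu\|^2=N$ in which a fixed OWL penalty has risk at most $5/N$. In this model, with probability tending to one, the LASSO, Ridge, the Elastic Net and OWL with linear weights have $\|X\hat b-\mu\|^2/N\ge1/8$ for all values of their tuning parameters.*

By Theorem 2.1, estimator (3) with $\theta=7$ has risk $O(N^{-1/2}\log N)$ in the same model.

**Proof.** Let $e_1,e_2,e_3,v_1,\dots,v_n$ be the standard basis, with $n=N-3$. Put $t=\sqrt{N/2}$ and $P=N^6$. The design has two blocks:

- Block I has $P$ copies of each of the two vectors $\frac t{2P}e_1\pm a_1e_3$, with true coefficients 1.
- Block II has the $4n$ vectors $\frac t{8n}e_2\pm\frac1Nv_i\pm a_2e_3$, with true coefficients 2.

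Choose $a_1,a_2$ so that all columns have norm $\sqrt N$. Then $\mu=t(e_1+e_2)$.

Take $2n$ weights equal to $t/(4n)$ and the rest zero. Put $r=e_2+\sum_i(v_i'\epsilon)v_i$ if $\max_i|v_i'\epsilon|\le t/8$, and $r=e_2$ otherwise. The entries of $X'r$ vanish on block I. On block II they lie in $[0,t/(4n)]$ and sum to $t/2$. Lemma C.2 applies, and $\mathrm E\|\epsilon-r\|^2=4+o(1)$.

Now let $h=\lambda_1\|b\|_1+\lambda_2\|b\|^2$ and $\Lambda=\lambda_1+\lambda_2$, or let $h$ have linear weights and $\Lambda=\omega_1$. In the second case $h(b)\ge\Lambda\|b\|_1/2$, by Chebyshev's sum inequality.

If $e_1'X\hat b\le t/2$, the loss is at least $1/8$. Otherwise the coefficients on block I sum to more than $P$, so $\Lambda P/2\le h(\hat b)\le\|y\|^2/2$. The first-order conditions then give

$$|x_j'(y-X\hat b)|\le\Lambda+2\sqrt{\Lambda h(\hat b)}\le3\|y\|^2/N^3\quad\text{for all }j.$$

Subtracting two columns of block II gives $|v_i'(y-X\hat b)|\le3\|y\|^2/N^2$. The fit therefore reproduces the noise in all directions $v_i$. Its loss is at least $1-o_p(1)$, uniformly over such tuning parameters. □

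## Appendix B. Notations and assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For any $g\in\mathbb R^K$, put $\Omega_g(b)=|g|_\downarrow'|b|_\downarrow$. Rearrangement and summation by parts give

$$|g'b|\le\Omega_g(b),\qquad\text{and}\qquad\Omega_g\le\Omega_\omega\ \text{ whenever }T_k(g)\le T_k(\omega)\text{ for all }k.\tag{B.1}$$

If $\tilde b$ solves (1) and $g=X'(y-X\tilde b)$, convexity gives

$$g'(b-\tilde b)\le h(b)-h(\tilde b)\quad\text{for all }b.\tag{B.2}$$

**Assumption 1** (*Gaussian errors*). $X$ and $\mu$ are non-random, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma$ known.

**Assumption 2** (*Validation sample*). $\mu$ is non-random, $\mathrm E\epsilon=0$ and $B<\infty$. The design may be random and may depend on $\epsilon$. We also observe $y^v=\mu+\epsilon^v$, where $\mathrm E[\exp(v'\epsilon^v)\mid X,y]\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.

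The last two assumptions concern a testing problem. One observes i.i.d. vectors $\pi_1,\dots,\pi_n\in\{0,1\}^p$ with labels $\tilde c_i\in\{\pm1\}$. Under the null, the labels are independent fair signs. Under the alternative, a secret $\zeta$ is uniform on $\{0,1\}^p$, and $\tilde c_i$ equals $(-1)^{\pi_i'\zeta}$, flipped independently with probability $1/4$. The *advantage* of a test is its power minus its size.

**Assumption 3** (*LPN; Blum et al., 1993*). Let the $\pi_i$ be uniform and let $n$ be polynomial in $p$. Every test computed by circuits of polynomial size has advantage tending to zero.

**Assumption 4** (*Sparse LPN*). For all $c,\eta>0$ there is an integer $d$ with the following property. If the $\pi_i$ are uniform among vectors with $d$ ones and $n\le p^c$, then every test computed by circuits of size $\exp(p^{1-\eta})$ has advantage tending to zero.

Both assumptions are unproved. The first is standard in cryptography. The second is a quantitative form of the assumption of Alekhnovich (2003). It is consistent with the algorithms of Raghavendra et al. (2017) and the sum-of-squares lower bounds of Kothari et al. (2017).

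Algorithms read $y$ digit by digit. Since $T_k(b)=\min_t\{kt+\sum_j(|b_j|-t)_+\}$, problems (2), (3) and (5) are second-order cone programs of polynomial size.

## Appendix C. Proofs of Theorems 2.1 and 2.2

Part (a) of the first lemma expresses the known link between symmetric penalties and OWL; see Negrinho and Martins (2014). Part (b) is the source of the square root.

**Lemma C.1.** *Let $\tilde b$ solve (1) and put $g=X'(y-X\tilde b)$.*

*(a) For all $b$, $\Omega_g(b)\le g'\tilde b+h(b)-h(\tilde b)$. Moreover $g'\tilde b=\Omega_g(\tilde b)\ge0$, so both $\|X\tilde b\|$ and $\|y-X\tilde b\|$ are at most $\|y\|$.*

*(b) If $\mu$ is non-random and $\mathrm E\epsilon=0$, then $\mathrm E[g'\tilde b]\le NB\sqrt{R(\tilde b)}$.*

**Proof.** Apply (B.2) to the signed permutation of $b$ whose inner product with $g$ is $\Omega_g(b)$. Taking $b=\tilde b$ and using (B.1) gives the equality. The norm bounds follow from $\|y\|^2=\|X\tilde b\|^2+\|y-X\tilde b\|^2+2g'\tilde b$.

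For (b), put $\Delta=X\tilde b-\mu$. Then

$$g'\tilde b=(\epsilon-\Delta)'(\mu+\Delta)\le\epsilon'\mu+(\epsilon-\mu)'\Delta.$$

Take expectations and apply Cauchy–Schwarz, using $\mathrm E\|\epsilon-\mu\|^2=NB^2$. □

The next bound is standard; see Oymak and Hassibi (2016).

**Lemma C.2.** *Let $\mu=Xb^0$. Suppose that $r\in\mathbb R^N$ satisfies $T_k(X'r)\le T_k(\omega)$ for all $k$, and $r'Xb^0=\Omega_\omega(b^0)$. Then every OWL solution with weights $\omega$ satisfies $\|X\hat b-\mu\|\le\|\epsilon-r\|$.*

**Proof.** Put $\Delta=X\hat b-\mu$. By (B.2) and (B.1),

$$-(\epsilon-\Delta)'\Delta\le\Omega_\omega(b^0)-\Omega_\omega(\hat b)\le-r'\Delta.$$

Hence $\|\Delta\|^2\le(\epsilon-r)'\Delta$. □

**Proof of Theorem 2.1.** By scaling, take $\sigma=1$. Write $R=R(\tilde b)$, $r=y-X\tilde b$, $g=X'r$ and $\bar\omega=\mathrm E|g|_\downarrow$.

*Step 1: the benchmark has a small OWL penalty.* Let $(g^*,\tilde b^*)$ be an independent copy of $(g,\tilde b)$. Both arise from the same $h$. Apply Lemma C.1(a) in both directions and add, so that the values of $h$ cancel:

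$$\Omega_g(\tilde b^*)+\Omega_{g^*}(\tilde b)\le g'\tilde b+g^{*\prime}\tilde b^*.$$

Independence and Lemma C.1(b) give

$$\mathrm E\,\Omega_{\bar\omega}(\tilde b)\le NB\sqrt R.\tag{C.1}$$

*Step 2: the benchmark supplies a feasible filter.* We take the linear part of the residual. This is the Gaussian projection used in the theory of $K$-convexity (Pisier, 1989).

Let $\mathcal G=\{\|g\|_\infty\le N^2\bar\omega_1\}$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le N^{-2}$. Put $A=\mathrm E[\epsilon\,r'\mathbf 1_{\mathcal G}]$, so that $I-A=\mathrm E[\epsilon(\epsilon-r\mathbf 1_{\mathcal G})']$. The coordinates of $\epsilon$ are orthonormal in $L^2$, and Bessel's inequality gives

$$\|I-A\|_F^2\le\mathrm E\|\epsilon-r\mathbf 1_{\mathcal G}\|^2\le NR+\frac{(\mathrm E\|\epsilon\|^4)^{1/2}}N\le NR+2\le\theta.$$

For a unit vector $v$ we have $\mathrm E(|v'\epsilon|-s)_+\le e^{-s^2/2}=1/(N^2K)$. Therefore

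$$v'Ax_j=\mathrm E[(v'\epsilon)g_j\mathbf 1_{\mathcal G}]\le s\,\mathrm E|g_j|+\bar\omega_1/K.$$

Maximize over $v$ for each $j$ and sum over any $k$ indices. This gives $W_k(\theta)\le(s+1)T_k(\bar\omega)$. By (B.1) and (C.1),

$$\mathrm E\,\Omega_{\omega(\theta)}(\tilde b)\le(s+1)NB\sqrt R.\tag{C.2}$$

*Step 3: the weights dominate the noise outside a small subspace.* For each power of two $k\le K$, let $A_k$ attain the minimum in (2). Let $E_k$ be spanned by the right singular vectors of $A_k$ with singular value below $1/2$. Each such unit vector $v$ has $\|(I-A_k)v\|>1/2$, so $\dim E_k\le4\theta$. Also, $\operatorname{dist}(x,E_k)\le2\|A_kx\|$ for every $x$.

Let $\Pi$ project onto the sum of these subspaces. Its rank is at most $4\theta(1+\log_2K)$. Put $\nu_j=\|(I-\Pi)x_j\|$. Then $T_k(\nu)\le2W_k(\theta)$ when $k$ is a power of two. Rounding $k$ down to a power of two gives $T_k(\nu)\le4W_k(\theta)$ for all $k$.

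With probability at least $1-N^{-2}$, we have $|x_j'(I-\Pi)\epsilon|\le s\nu_j$ for all $j$. Write $\Omega=4s\Omega_{\omega(\theta)}$. On this event, (B.1) gives

$$|\epsilon'(I-\Pi)Xb|\le\Omega(b)\quad\text{for all }b.\tag{C.3}$$

*Step 4: comparison of the fits.* Put $\hat f=X\hat b^\theta$ and $f=X\tilde b$. Apply (B.2) to problem (3) at the point $\tilde b$, and use (C.3):

$$\begin{aligned}\tfrac12\big(\|\hat f-\mu\|^2+\|\hat f-f\|^2-\|f-\mu\|^2\big)&\le\epsilon'(\hat f-f)+\Omega(\tilde b)-\Omega(\hat b^\theta)\\&\le\|\Pi\epsilon\|\,\|\hat f-f\|+2\Omega(\tilde b).\end{aligned}$$

Hence $\|\hat f-\mu\|^2\le\|f-\mu\|^2+\|\Pi\epsilon\|^2+4\Omega(\tilde b)$.

Off the event, Lemma C.1(a) gives $\|\hat f-\mu\|\le2\|\mu\|+\|\epsilon\|$. By Cauchy–Schwarz, this adds at most $CB^2$ to the expectation. With (C.2),

$$NR(\hat b^\theta)\le NR+4\theta(1+\log_2K)+16s(s+1)NB\sqrt R+CB^2.$$

Since $B\ge1$ and $\theta\ge2$, this proves (4). □

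The menu combines the sparsification of ordered norms (Chakrabarty and Swamy, 2019) with the classical approximation of a concave function by few tangents (Dudley, 1974).

**Lemma C.3.** *There is a set $\mathcal U_m$ of nonzero weight vectors, which can be listed in time $\exp\{Cm\log(em)\log(eK)\}$, with the following property. For every weight vector $w$ with $w_1=1$, some $u\in\mathcal U_m$ satisfies $\Omega_w\le\Omega_u\le(1+11/m^2)\Omega_w$.*

**Proof.** Put $\delta=m^{-2}$, $q=\lceil m\log(2K^2)\rceil+1$ and $L=\lceil4m^2\log(mK)\rceil$. The grid $\{\delta K^{-1}(1+\delta)^i:0\le i\le L\}$ has largest point at least $K$. For grid points $\alpha_1\le\dots\le\alpha_q$ and $\beta_1\ge\dots\ge\beta_q$, define $u$ by

$$u_1+\dots+u_j=\min_{i\le q}(\alpha_i+\beta_ij),\qquad1\le j\le K.$$

These are weight vectors, by concavity, and they form $\mathcal U_m$. Their number is at most $\binom{L+q}q^2\le\{e(1+L/q)\}^{2q}$, and $L/q\le Cm^2$. This gives the size and time bounds.

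Given $w$, the lines $j\mapsto T_k(w)+w_k(j-k)$ lie above $T_j(w)$. Their intercepts increase with $k$, their slopes decrease, and both lie in $[0,K]$.

The ratio $k/(w_k+1/K)$ increases with $k$ and stays in $[1/2,K^2]$. Group the indices by the integer part of $m$ times its logarithm. There are at most $q$ groups. If $k$ is the first index of the group containing $j$, then both $j/k$ and $(w_k+1/K)/(w_j+1/K)$ lie in $[1,e^{1/m}]$. So line $k$ exceeds $T_j(w)$ by at most

$$(j-k)(w_k-w_j)\le\frac jm\cdot\frac2m\Big(w_j+\frac1K\Big)\le4\delta T_j(w).$$

Keep the first line of each group, with repetitions if needed, and round its two coefficients up to the grid. Rounding replaces $x$ by at most $(1+\delta)x+\delta/K$. The resulting $u$ satisfies

$$T_j(w)\le T_j(u)\le(1+\delta)(1+4\delta)T_j(w)+2\delta\le(1+11\delta)T_j(w).$$

Now apply (B.1). □

**Proof of Theorem 2.2.** Put $g=X'(y-X\tilde b)$. Choose $u$ by Lemma C.3 for $w=|g|_\downarrow/\|g\|_\infty$, or arbitrarily if $g=0$. Let $l$ be the least integer for which $\tilde b$ is feasible in (5). Lemma C.1(a) gives $l\le N$.

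The corresponding solution $b^\circ$ has $\Omega_u(b^\circ)\le\Omega_u(\tilde b)$. Hence

$$g'b^\circ\le\Omega_g(b^\circ)\le(1+11/m^2)\,g'\tilde b.$$

It follows that

$$\begin{aligned}\|X(b^\circ-\tilde b)\|^2&=\|y-Xb^\circ\|^2-\|y-X\tilde b\|^2+2g'(b^\circ-\tilde b)\\&\le\|y\|^2/N+22\,g'\tilde b/m^2.\end{aligned}\tag{C.4}$$

By Lemma C.1(b), the expectation of the right side is at most $B^2+22NB\sqrt{R(\tilde b)}/m^2$.

Condition on $(X,y)$. There are $Q\le(N+1)|\mathcal U_m|$ candidate fits. Let $f^*$ be the one closest to $\mu$, and put $\hat f=X\hat b_m$. By the choice of $\hat f$ and a union bound, with probability at least $1-e^{-x}$,

$$\|\hat f-\mu\|^2-\|f^*-\mu\|^2\le2(\hat f-f^*)'\epsilon^v\le2\sigma\sqrt{2(\log Q+x)}\,\|\hat f-f^*\|.$$

By the triangle inequality, $\|\hat f-\mu\|-\|f^*-\mu\|\le2\sigma\sqrt{2(\log Q+x)}$ on this event. This difference therefore has second moment at most $8\sigma^2(\log Q+1)$.

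Finally, $\|f^*-\mu\|\le\|X\tilde b-\mu\|+\|X(b^\circ-\tilde b)\|$. Minkowski's inequality gives (6). □

Exact solutions of (5) are not needed. A relative error $m^{-2}$ in the objective and a slack $\|y\|^2/N$ in the constraint change only the constants in (C.4).

## Appendix D. Proofs of Theorems 2.3 and 2.4

### D.1. Upper bounds

Draw an independent $\xi\sim\mathcal N(0,I)$. Use $y+\xi$ for training and $y-\xi$ for validation, as in Rasines and Young (2023). These responses are independent, with error variance 2.

We check that doubling the variance at most doubles the benchmark risk. By Lemma C.1(a) and (B.1), $\tilde b$ is an OWL solution at $\mu+\epsilon$ with weights $|g|_\downarrow$. Let $\Delta_1$ be its prediction error. Let $\Delta_2$ be that of an OWL solution at $\mu+\sqrt2\epsilon$ with weights $\sqrt2|g|_\downarrow$. Dividing the second instance of (B.2) by $\sqrt2$ and adding the first gives

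$$(\Delta_2/\sqrt2-\Delta_1)'(\Delta_2-\Delta_1)\le0.$$

By Cauchy–Schwarz, $(\|\Delta_2\|-\sqrt2\|\Delta_1\|)(\|\Delta_2\|-\|\Delta_1\|)\le0$. Hence $\|\Delta_2\|^2\le2\|\Delta_1\|^2$.

Theorem 2.2 now gives, uniformly over $\mathcal P_N(\rho)$,

$$R(\hat b_m)\le C\Big\{N^{-\rho}+\frac{N^{-\rho/2}}{m^2}+\frac{m\log(em)\log N}N\Big\}.$$

Take $m=1$ for Theorem 2.3(i). For Theorem 2.4(i), take $m=\lfloor cN^a/\log^2N\rfloor$ with $c$ small, and note that $a-1<-\rho<-\rho/2-2a$. The same display proves the claim about $m=\lceil N^{\rho/4}\rceil$ in Section 2.3. □

### D.2. Hiding a secret in the weights

A *selector* has positive integer parameters $n$ (even), $M$, $H$ and $D\ge H+1$, and a set $Z\subset\{0,1\}^M$. For each $i\le n$ it has a finite list of signs $\chi_{ik}$ and affine functions $\ell_{ik}(z)=\ell_{ik}(0)+\phi_{ik}'z$ with integer coefficients. We require two properties:

- For every $z\in Z$ and every $i$, exactly one index $k=k_i(z)$ has $\ell_{ik}(z)=0$. The other values lie in $[1,H]$.
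- For every $j\le M$, $\sum_i\max_k|\phi_{ik,j}|\le D$.

The *outputs* of the selector are $c_i(z)=\chi_{ik_i(z)}$. We use one predictor for each pair $(i,k)$, in the manner of the local variables in linear-programming decoding (Feldman et al., 2005).

Let $N\ge n+M+1$, and let $e_0,\dots,e_M,v_1,\dots,v_n$ be distinct standard basis vectors of $\mathbb R^N$. Put

$$\kappa=1/\lceil\log N\rceil,\qquad\Xi=n(H+1)+20DM^3.$$

**Lemma D.1.** *For large $N$, a selector determines an explicit rational design $X$ and an explicit vector $\mu^\circ\in\operatorname{span}(e_0,\dots,e_M)$ with the following property. For each $z\in Z$ there are coefficients $b^0(z)$ and weights $\omega(z)$ such that*

$$Xb^0(z)=\mu^\circ+\kappa\sum_ic_i(z)v_i,\qquad\|Xb^0(z)\|^2\le N,$$

*and OWL with weights $\omega(z)$ has risk at most $(M+3)/N+32\,\Xi^2/N^2$.*

**Proof.** *The design.* Put $\gamma=\lfloor\sqrt N\rfloor/(2\Xi)$. The columns are

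$$\begin{aligned}x_{ik}&=\gamma\{H+1-\ell_{ik}(0)\}e_0-\gamma M\sum_{j=1}^M\phi_{ik,j}e_j+\kappa\chi_{ik}v_i,\\x_j&=\gamma D(2je_0+Me_j),\qquad1\le j\le M,\\x_{M+1}&=\gamma D(2M+2)e_0.\end{aligned}$$

*The coefficients.* Put $\psi=D^{-1}\sum_i\phi_{ik_i(z)}\in[-1,1]^M$ and

$$b^0_{ik}=\mathbf 1\{k=k_i(z)\},\qquad b^0_j=2j+\psi_j,\qquad b^0_{M+1}=3M+1-\frac{\sum_j(2j+z_j)\psi_j}{2M+2}.$$

The last fraction is at most $M$ in absolute value. Thus $b^0_{M+1}\ge b^0_M\ge\dots\ge b^0_1\ge1$.

*The mean.* The $v_i$-coordinate of $Xb^0$ is $\kappa c_i(z)$. For $j\ge1$, its $e_j$-coordinate is $2\gamma DMj$. Since $\sum_i\ell_{ik_i(z)}(0)=-D\psi'z$, all terms containing $\psi$ cancel in the $e_0$-coordinate, which equals

$$\gamma\Big\{n(H+1)+4D\sum_{j=1}^Mj^2+D(2M+2)(3M+1)\Big\}\le\gamma\Xi.$$

So $\mu^\circ$ does not depend on $z$, and $\|Xb^0\|^2\le2\gamma^2\Xi^2+\kappa^2n\le N$.

*The weights.* Let $\omega(z)$ begin with

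$$D(2M+2),\ D(2M+z_M),\ \dots,\ D(2+z_1).$$

Follow these by $n/2$ copies of $H+\frac32$, and set all remaining weights to $H+\frac12$. The sequence is nonincreasing because $D\ge H+1$.

*The risk.* Write $c=c(z)$ and $\epsilon_v=(v_i'\epsilon)_{i\le n}$. Put $\xi=\epsilon_v-n^{-1}(c'\epsilon_v)c$ if $\|\epsilon_v\|_\infty\le1/(4\kappa)$, and $\xi=0$ otherwise. In both cases $c'\xi=0$ and $\kappa\|\xi\|_\infty\le1/2$. Define $r$ by

$$e_0'r=1/\gamma,\qquad e_j'r=z_j/(\gamma M),\qquad v_i'r=\xi_i,$$

and let $r$ equal $\epsilon$ in the other coordinates. Then

$$x_{M+1}'r=D(2M+2),\qquad x_j'r=D(2j+z_j),\qquad x_{ik}'r=H+1-\ell_{ik}(z)+\kappa\chi_{ik}\xi_i.$$

The first $M+1$ of these values equal the first $M+1$ weights. The $n$ values with $k=k_i(z)$ lie in $[H+\frac12,H+\frac32]$ and sum to $n(H+1)$, which is also the sum of the next $n$ weights. So the largest $l$ of them sum to at most

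$$\min\big\{l(H+\tfrac32),\ n(H+1)-(n-l)(H+\tfrac12)\big\},$$

and this is the corresponding partial sum of those weights. All other values lie in $[\frac12,H+\frac12]$.

Hence $T_k(X'r)\le T_k(\omega(z))$ for all $k$, and $r'Xb^0=\Omega_{\omega(z)}(b^0)$. Lemma C.2 bounds $N$ times the risk by

$$\mathrm E\|\epsilon-r\|^2\le(M+1)+2\gamma^{-2}+1+\mathrm E\big[\|\epsilon_v\|^2\mathbf 1\{\|\epsilon_v\|_\infty>1/(4\kappa)\}\big].$$

The last event has probability at most $N\exp(-\log^2N/32)$, so the last term tends to zero. Finally, $\gamma^{-2}\le16\,\Xi^2/N$. □

Unequal column norms play no role here. One can replace each column $x$ by the pair $(x\pm Le_*)/2$, where $e_*$ is an unused coordinate and $L$ is a large power of $N$. Repeat each coefficient, halve and repeat each weight, and set $e_*'r=0$. The column norms then agree up to a factor $1+o(1)$, and the risk bound grows by $1/N$.

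### D.3. From an estimator to a test

Deriving hardness of prediction from a cryptographic test goes back to Kearns and Valiant (1994). The conversion of signs into Gaussian variables follows Ma and Wu (2015).

**Lemma D.2.** *Suppose that a selector can be built efficiently from $\pi_1,\dots,\pi_n$, and that each secret $\zeta$ has some $z\in Z$ with $c_i(z)=(-1)^{\pi_i'\zeta}$ for all $i$. Suppose that an estimator has risk at most $\kappa^2n/(4N)$ on all the resulting models of Lemma D.1. Then some test has advantage at least $1/8-o(1)$, in time polynomial in $N$ and in the running time of the estimator.*

**Proof.** Build $X$ and $\mu^\circ$. Outside the coordinates $v_i$ the mean is known, so the response can be sampled there directly. Choose $i^*$ uniformly from $\{1,\dots,n\}$, and fill coordinate $v_{i^*}$ with an independent standard normal.

For $i\ne i^*$, draw $Y_i\sim\mathcal N(\kappa,1)$. Then draw a sign $S_i$ with conditional mean $\min\{1,2\tanh(\kappa|Y_i|)\}$, and fill coordinate $v_i$ with $|Y_i|S_i\tilde c_i$. The digits that the estimator reads can be sampled with negligible error. Run the estimator, and reject the null if the sign of $v_{i^*}'\hat\mu$ equals $\tilde c_{i^*}$, counting zero as positive.

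Under the null, $\tilde c_{i^*}$ is independent of the input, so the size is $1/2$.

Under the alternative, condition on the $\pi_i$, $\zeta$ and $i^*$. Then $\mathrm E\tilde c_i=c_i/2$. Given that a $\mathcal N(\kappa c_i,1)$ variable has absolute value $t$, its sign has mean $c_i\tanh(\kappa t)$. Our construction reproduces this law unless $\tanh(\kappa|Y_i|)>1/2$. Replacing coordinate $v_{i^*}$ costs at most $\kappa$ in total variation. So the input is within total variation distance

$$\kappa+n\,\mathbb P(\kappa|Y_1|>1/2)=o(1)$$

of $\mathcal N(Xb^0(z),I)$, a law that does not depend on $i^*$.

Each wrong sign adds at least $\kappa^2$ to $\|\hat\mu-\mu\|^2$. Averaging over $i^*$, the sign of $v_{i^*}'\hat\mu$ differs from $c_{i^*}$ with probability at most $1/4+o(1)$. The flip in label $i^*$ is independent of the input. The power is therefore at least $3/4-1/8-o(1)$. □

### D.4. Lower bounds

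**Proof of Theorem 2.3(ii).** Let $z=(\zeta_j\zeta_l)_{j,l\le p}$, and let $Z$ be the set of these vectors. For $k=0,\dots,p$, put

$$\ell_{ik}(z)=(k-\pi_i'\zeta)^2,\qquad\chi_{ik}=(-1)^k.$$

Since $\zeta_j=\zeta_j^2$, this function is affine in $z$, and the entries of $\phi_{ik}$ are at most $2p$ in absolute value. For $n\ge p$ we obtain a selector with $M=H=p^2$ and $D=2pn$. Its outputs are the parities, and $\Xi\le Cnp^7$.

Fix a small $\nu>0$ and put

$$p=\lfloor N^\nu\rfloor,\qquad n=2\lfloor N^{1-\rho/2-8\nu}\rfloor.$$

For large $N$ we have $K=n(p+1)+M+1\le N$, and the entries of $X$ have $O(\log N)$ bits. The OWL risk in Lemma D.1 is $O(N^{2\nu-1}+N^{-\rho-2\nu})=o(N^{-\rho})$. So all these models lie in $\mathcal P_N(\rho)$. If $9\nu<\eta$, then also $N^{-\rho/2-\eta}\le\kappa^2n/(4N)$.

Suppose that a polynomial-time estimator had worst-case risk below $N^{-\rho/2-\eta}$ for infinitely many $N$. Since $N$ is polynomial in $p$, Lemma D.2 would give circuits of polynomial size with advantage at least $1/8-o(1)$ for infinitely many $p$. This contradicts Assumption 3. □

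**Proof of Theorem 2.4(ii).** Fix a small $\nu>0$ and put

$$p=\lfloor N^{a+\nu}\rfloor,\qquad n=2\lfloor N^{1-\rho/2-2a-3\nu}\rfloor.$$

Then $n$ is polynomial in $p$. For some $\eta_0>0$ and large $N$, we also have $\exp(O(N^a))\le\exp(p^{1-\eta_0})$. Take the integer $d$ that Assumption 4 provides for these parameters.

Let $z=\zeta$. Let $k$ range over the $2^d$ binary patterns on the support of $\pi_i$. Define $\ell_{ik}(z)$ as the Hamming distance from $k$ to the restriction of $z$, and let $\chi_{ik}$ be the parity sign of $k$. This gives $M=p$ and $H=d$.

Since

$$1-\rho/2-3a=(1-\rho-a)+(\rho/2-2a)>0,$$

the ratio $n/p$ grows as a power of $N$ when $\nu$ is small. By Chernoff's bound, with probability $1-o(1)$ every coordinate lies in at most $D=\lceil2dn/p\rceil$ supports. When this fails, the test tosses a coin.

Otherwise we have a selector with $\Xi\le Cdnp^2$ and $K=2^dn+p+1\le N$. The OWL risk is $O(N^{a+\nu-1}+N^{-\rho-2\nu})=o(N^{-\rho})$, so the models lie in $\mathcal P_N(\rho)$. If $4\nu<\eta$, then $N^{-\rho/2-2a-\eta}\le\kappa^2n/(4N)$ for large $N$.

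By Lemma D.2, an estimator that violated the theorem for infinitely many $N$ would give circuits of size $\exp(O(N^a))$ with advantage at least $1/8-o(1)$. This contradicts Assumption 4. □
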